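# The largest positive definite block of a shifted Gaussian symmetric matrix

Claude

*Autonomous unpublished manuscript*

The block active set algorithm of Fernandes, Fischer, Júdice, Requejo and Soares needs a large positive definite principal submatrix of an indefinite Hessian. It obtains one from a Cholesky factorization that discards rows with nonpositive pivots. We ask how much this rule loses, and answer the question for $M=2\sqrt{\rho n}\,I-W$, where $W$ belongs to the Gaussian orthogonal ensemble of order $n$ and $\rho\in(0,1)$ is fixed. With probability tending to one, the largest positive definite principal submatrix has order $\rho n+\big((24\rho H(\rho))^{1/3}+o(1)\big)n^{2/3}$, where $H$ is the entropy function. In exact arithmetic, the Cholesky rule meets its first nonpositive pivot within $n^{1/3+o(1)}$ steps of $\rho n$. Thereafter it accepts only $(1+o(1))\ln n/(1-\ln 2)$ rows, and it returns a block with condition number at least $n^{3-o(1)}$. A modified pivot test attains the order $\rho n+cn^{3/5}$, for some $c>0$, in one pass.

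Keywords: quadratic programming, box constraints, principal submatrices, Cholesky factorization, random matrices

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be the symmetric, possibly indefinite, Hessian of the program

$$q^Tx+\tfrac12x^TMx\to\min\quad\text{subject to } l\le x\le u. \tag{1}$$

If $M_{FF}$ is positive definite, then fixing the variables outside $F$ leaves a strictly convex program. The algorithm of Fernandes et al. [12] solves such a subproblem in every iteration. Its authors ask that $F$ be as large as possible, and they compute it by a Cholesky factorization in which unsuitable rows are discarded. The resulting set is maximal under inclusion, but it need not have maximum cardinality. Finding the maximum is NP-hard: if $M-I$ is the adjacency matrix of a graph, the admissible sets are the independent sets. It is therefore natural to ask how large the best block of a typical matrix is, and how far the factorization stays behind it.

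We study the matrices

$$M=2bI-W,\qquad b:=\sqrt{\rho n},\qquad \rho\in(0,1)\text{ fixed}. \tag{2}$$

Here $W$ belongs to the Gaussian orthogonal ensemble (GOE): it is symmetric, with independent entries $W_{ii}\sim N(0,2)$ and $W_{ij}\sim N(0,1)$ for $i<j$. The spectrum of $W$ fills $[-2\sqrt n,2\sqrt n]$, so $M$ is indefinite, and its leading submatrices cease to be positive definite near the order $\rho n$. Let

$$\nu:=\max\{|F| \mid M_{FF}\text{ is positive definite}\},\qquad H(\rho):=-\rho\ln\rho-(1-\rho)\ln(1-\rho).$$

Our main result is that, in probability,

$$\frac{\nu-\rho n}{n^{2/3}}\to\tau:=\big(24\rho H(\rho)\big)^{1/3}. \tag{3}$$

The Cholesky rule misses almost all of this excess. With exact arithmetic and pivot tolerance zero, it accepts only about $3.26\ln n$ of the roughly $(1-\rho)n$ rows that follow the first nonpositive pivot. In contrast, a polynomial algorithm with a more cautious pivot test exceeds $\rho n$ by a multiple of $n^{3/5}$.

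Determining $\nu$ means making the largest eigenvalue of a principal submatrix of $W$ as *small* as possible. The work of Cai, Jiang and Li [7] and of Dong et al. [10] concerns the opposite extreme, where this eigenvalue is maximized. Ravichandran [17] constructs principal submatrices with a small largest eigenvalue for arbitrary Hermitian matrices, with guarantees in terms of the spectrum. The tail bound of Ledoux and Rider [15] and a union bound give $\nu\le\rho n+O(n^{2/3})$. We know of no earlier lower bound with an excess of this order.

The constant in (3) requires the probability that the largest eigenvalue of a GOE matrix of order $k$ is below $2\sqrt k-tk^{-1/6}$, for $t$ of order $k^{1/3}$. The expected exponent $t^3/24$ is that of the Tracy–Widom tail, and it agrees with the large deviation formula of Dean and Majumdar [9]. Baslingker et al. [1] prove the sharp upper bound for $t\le k^{1/6-\delta}$ and the sharp lower bound for $t\le k^{1/9-\delta}$. We derive both in the required range from a loop equation, a device used for such conditioned ensembles in [6].

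Section 2 describes the Cholesky rule and lists the known results that we use. Section 3 deals with a GOE matrix conditioned to have a small largest eigenvalue, and shows that its submatrices hardly feel the conditioning. In section 4, this yields a second moment estimate and then (3). As in Frieze's work on independent sets [13], the second moment alone gives only a small probability of existence. Here we raise that probability by rejection sampling. The Cholesky rule is analysed in section 5, and the modified test in section 6.

We write $M_{JT}$ for the submatrix with rows in $J$ and columns in $T$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The symbol $\|\cdot\|$ denotes the euclidean or the spectral norm. Gradients with respect to symmetric matrices refer to the Frobenius inner product. The GOE law of order $k$ is $P_k$, and KL is relative entropy. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, and $x\asymp y$ means $cy\le x\le Cy$. Dimensions are assumed sufficiently large, and "whp" means with probability tending to one.

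## 2. The algorithm and some known results

We analyse the rule of [12, section 2] with all indices as candidates, in exact arithmetic and with pivot tolerance zero.

**Discarding Cholesky algorithm (DC)**

*Initialization:* Set $F=\emptyset$.

*Iteration:* For $i=1,\dots,n$, add $i$ to $F$ if $M_{ii}-M_{iF}M_{FF}^{-1}M_{Fi}>0$.

The proofs rely on the following facts. Let $P$ be a centred Gaussian measure with covariance at most $2I$ on a euclidean space with norm $|\cdot|$. The measure $P_k$, with the Frobenius norm, is of this kind. Let the probability measure $Q$ have a log-concave density $f$ with respect to $P$. Then:

- **(G1)** $\operatorname{Var}_Q g\le2\,\mathbb E_Q|\nabla g|^2$ for smooth $g$.
- **(G2)** Every probability measure $Q'$ has a coupling $(X',X)$ with $Q$ such that $\mathbb E|X'-X|^2\le4\,\mathrm{KL}(Q'|Q)$.
- **(G3)** $\mathbb E_Q\ln f\le\mathbb E_Q|\nabla\ln f|^2$ if $f$ is Lipschitz.
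- **(G4)** $\mathbb E_Q\,g(X-\mathbb E_QX)\le\mathbb E_P\,g(X)$ for convex $g$.

The first three are the Brascamp–Lieb, transportation and logarithmic Sobolev inequalities, see [5]. The fourth is due to Hargé [14]. We also use Prékopa's theorem that marginals of log-concave functions are log-concave.

An $L$-Lipschitz function on $SO(k)$, with the Frobenius distance and Haar measure, exceeds its mean by $t$ with probability at most $\exp(-ckt^2/L^2)$, see [16]. Under $P_k$ we have, by [8] and Gaussian concentration,

$$\mathbb E\,e^{t\lambda_1}\le\exp(2t\sqrt k+t^2),\qquad t\ge0. \tag{4}$$

Finally, let $\bar\lambda_i$ be the point to the right of which the semicircle law on $[-2\sqrt k,2\sqrt k]$ has mass $i/k$. Thus $2\sqrt k-\bar\lambda_i\asymp k^{-1/6}i^{2/3}$. The rigidity theorem [11] states that, for fixed $\varepsilon>0$ and with probability at least $1-k^{-10}$,

$$|\lambda_i-\bar\lambda_i|\le k^{-1/6+\varepsilon}\min(i,k+1-i)^{-1/3}\quad\text{for all } i. \tag{5}$$

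Summing these errors gives, for $z=2\sqrt k+x$ with $x\ge4k^{-1/6+\varepsilon}$,

$$\sum_i\frac1{z-\lambda_i}=\frac z2-\sqrt{\frac{z^2}4-k}+O(k^\varepsilon/x). \tag{6}$$

## 3. Conditioned matrices

Throughout this section, $z=2\sqrt k-y$ with $-2\le y\le C_0k^{1/6}$, where $C_0$ is fixed. Let $A$ be a symmetric matrix of order $k$, let $p=p(z):=P_k(\lambda_1(A)<z)$, and let $Q$ be $P_k$ conditioned on $\lambda_1(A)<z$. This event is convex, so (G1), (G2) and (G4) apply. Under $Q$, the unordered eigenvalues have density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-\lambda_i^2/4}\quad\text{on }(-\infty,z)^k.$$

Translating all eigenvalues and using orthogonal invariance, we obtain

$$\kappa:=(\ln p)'(z)=-\tfrac12\mathbb E_Q\operatorname{tr}A\ge0,\qquad \mathbb E_QA=-(2\kappa/k)I. \tag{7}$$

For $x\ge0$, put

$$R_x:=((z+x)I-A)^{-1},\qquad D_x:=\operatorname{tr}R_x-\frac{z+x}2,\qquad a_x:=\frac{(z+x)^2}4-k.$$

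Let $x>0$, let $\psi$ be Lipschitz, and write $r_i=(z+x-\lambda_i)^{-1}$. We integrate by parts with the vector field whose $i$th component is $\psi(D_x)(r_i-1/x)$. This component vanishes at $\lambda_i=z$, so there is no boundary term. Since $(r_i-r_j)/(\lambda_i-\lambda_j)=r_ir_j$ and $\sum_i\lambda_ir_i=(z+x)\operatorname{tr}R_x-k$, the result is

$$\mathbb E_Q\Big[\psi(D_x)\Big(D_x^2+\operatorname{tr}R_x^2-a_x+\frac{\operatorname{tr}A}x\Big)+2\psi'(D_x)\operatorname{tr}\Big(R_x^3-\frac{R_x^2}x\Big)\Big]=0. \tag{8}$$

**Lemma 1.** Uniformly for $0\le y\le C_0k^{1/6}$, we have $\kappa=O(k^{5/6})$ and

$$\ln p=-\frac{\sqrt k\,y^3}{24}+O(k^{2/3}).$$

*Proof.* By (4), $p(2\sqrt k+2)\ge1-e^{-1}$. Both assertions therefore follow if we show that

$$\kappa=\tfrac18\sqrt k\,y_+^2+O(\sqrt k)\quad\text{for }-2\le y\le C_0k^{1/6}. \tag{9}$$

With $\psi=1$, equation (8) reads

$$\mathbb E_Q(D_x^2+\operatorname{tr}R_x^2)=a_x+2\kappa/x,\qquad a_x=\sqrt k(x-y)+(x-y)^2/4.$$

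The left-hand side is nonnegative. For $y>0$, the choice $x=y/2$ gives $\kappa\ge\sqrt k\,y^2/8-y^3/64$. Together with $\kappa\ge0$, this is the lower bound in (9).

Let $d_x=\mathbb E_QD_x$, which is continuous in $x>0$ and decreases to $-\infty$. By (G1), $\operatorname{Var}_QD_x\le2\mathbb E_Q\operatorname{tr}R_x^4$. Since $\|R_x\|\le1/x$, we get

$$d_x^2\le a_x+2\kappa/x\le d_x^2+3\,\mathbb E_Q\operatorname{tr}R_x/x\quad\text{for }x\ge1. \tag{10}$$

If $d_1\ge0$, choose $x\ge1$ with $d_x=0$. Then $(z+x)/2=\mathbb E_Q\operatorname{tr}R_x\le k/x$, so both $x$ and $\mathbb E_Q\operatorname{tr}R_x$ are $O(\sqrt k)$. Hence

$$2\kappa\le\sqrt k\,x(y-x)+O(\sqrt k)\le\tfrac14\sqrt k\,y_+^2+O(\sqrt k).$$

If $d_1<0$, then $d_1^2\le d_2^2$ and $\mathbb E_Q\operatorname{tr}R_1=O(\sqrt k)$. Now (10) yields $a_1+2\kappa\le a_2+\kappa+O(\sqrt k)$, whence $\kappa=O(\sqrt k)$. □

For the rest of the section, let $y\ge0$, fix $\gamma\in(0,1)$, and let $1\le j\le(1-\gamma)k$. Put $J=\{1,\dots,j\}$, $T=\{j+1,\dots,k\}$ and $m=k-j$. All estimates are uniform in $j$ and $y$.

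**Lemma 2.** There is a constant $C_1$ such that, for $\theta=C_1k^{-1/6}$ and $\varphi(t)=t/(1+\theta t)$, the event

$$\Omega:=\Big\{\operatorname{tr}\varphi\big((R_0)_{TT}\big)\le\min\big(2\sqrt k,\ z-\lambda_1(A_{JJ})-\gamma^2\sqrt k/8\big)\Big\}$$

satisfies $Q(\Omega)\ge1-\exp(-ck^{1/3})$.

*Proof.* Let $\beta=\gamma^2\sqrt k/100$. Under $P_k$, the trace is $N(0,2k)$. Thus (G4), (4) and (7) give

$$Q\big(\lambda_1(A_{JJ})>2\sqrt j+\beta/2\big)\le e^{-ck},\qquad \mathbb E_Q(-\operatorname{tr}A-2\kappa-k^{5/6})_+\le e^{-ck^{2/3}}. \tag{11}$$

By lemma 1, we can choose $C_1$ so that $a_x+(2\kappa+k^{5/6})/x\le\beta^2/4$ for $x\in\{\theta,2\theta\}$. For these $x$, apply (8) with $\psi(t)=\exp(\frac x2\min(|t|,\beta))$. We have $|\psi'|\le x\psi/2$ and $|\operatorname{tr}(R_x^3-R_x^2/x)|\le\operatorname{tr}R_x^2/x$, so the term with $\psi'$ is dominated by $\psi(D_x)\operatorname{tr}R_x^2$. Since $x\beta\asymp k^{1/3}$, it follows from (11) that

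$$\mathbb E_Q\big[\psi(D_x)(D_x^2-\beta^2/4)\big]\le e^{x\beta/2}x^{-1}e^{-ck^{2/3}}\le1.$$

The left-hand side is at least $\frac34\beta^2e^{x\beta/2}Q(|D_x|\ge\beta)-\frac14\beta^2e^{x\beta/4}$. Therefore $|D_\theta|$ and $|D_{2\theta}|$ are below $\beta$, except with probability $\exp(-ck^{1/3})$.

Given the spectrum, the eigenvector matrix of $A$ may be taken Haar distributed on $SO(k)$. The quantity $\operatorname{tr}(R_{2\theta})_{TT}$ is a $(\sqrt k/\theta)$-Lipschitz function of it, with mean $(m/k)\operatorname{tr}R_{2\theta}$. It exceeds this mean by $\beta$ with probability at most $\exp(-ck^{2/3})$. Outside the exceptional events, we thus have

$$\operatorname{tr}(R_{2\theta})_{TT}\le m/\sqrt k+3\beta,\qquad \operatorname{tr}R_\theta-\operatorname{tr}R_{2\theta}\le2\beta. \tag{12}$$

On $[0,\infty)$, we have $\varphi\ge0$ and $0\le\varphi'\le1$. Together with eigenvalue interlacing, this gives

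$$\operatorname{tr}\varphi((R_0)_{TT})\le\operatorname{tr}(R_{2\theta})_{TT}+\operatorname{tr}\varphi(R_0-R_{2\theta}).$$

Moreover, for $s>0$,

$$\varphi\Big(\frac1s-\frac1{s+2\theta}\Big)=\frac{2\theta}{(s+\theta)^2+\theta^2}\le4\Big(\frac1{s+\theta}-\frac1{s+2\theta}\Big).$$

By (12), $\operatorname{tr}\varphi((R_0)_{TT})\le m/\sqrt k+11\beta\le2\sqrt k$. On the other hand, outside the event in (11),

$$z-\lambda_1(A_{JJ})\ge2\sqrt k-2\sqrt j-\beta=\frac m{\sqrt k}+\frac{(\sqrt k-\sqrt j)^2}{\sqrt k}-\beta\ge\frac m{\sqrt k}+\frac{\gamma^2\sqrt k}4-\beta.$$

Since $12\beta\le\gamma^2\sqrt k/8$, the proof is complete. □

Define $h_0:=p$ and

$$h_j(B):=P_k\big(\lambda_1(A)<z\mid A_{JJ}=B\big).$$

Then $h_j/p$ is the density, with respect to $P_j$, of the law of $A_{JJ}$ under $Q$. The next lemma is the central estimate of the paper.

**Lemma 3.** The function $h_j$ is log-concave and Lipschitz, and

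$$\mathbb E_Q\|\nabla\ln h_j(A_{JJ})\|^4\le Ck^{-2/3}.$$

*Proof.* Log-concavity follows from Prékopa's theorem. The function $h_j$ is orthogonally invariant, and it is positive exactly when $\lambda_1(B)<z$. So let $B=\operatorname{diag}(z-s_1,\dots,z-s_j)$ with $s:=\min_is_i>0$. Almost everywhere, $\nabla\ln h_j$ has the eigenvalues $-\partial\ln h_j/\partial s_i$.

Let $w_i\in\mathbb R^m$ be the columns of $A_{TJ}$. The condition $\lambda_1(A)<z$ is equivalent to

$$zI-A_{TT}-\sum_iw_iw_i^T/s_i\succ0, \tag{13}$$

and then the inverse of this matrix is $(R_0)_{TT}$. Condition (13) implies $\|w_i\|^2\le s_i\|zI-A_{TT}\|$. The bound $\Pr(\chi^2_m\le t)\le(et/m)^{m/2}$ and (4) give

$$h_j(B)\le(Cs/\sqrt k)^{m/2}. \tag{14}$$

As $p\ge e^{-Ck}$ and $m\ge\gamma k$, we deduce $Q(s\le t)\le(Ct/\sqrt k)^{m/2}$ with a larger constant. In particular, $\mathbb E_Qs^{-8}\le C$.

Fix $i$ and condition on everything except $w_i$. For (13) to be possible, the matrix in (13) without its $i$th term must be positive definite. In that case, let $Y$ be its inverse. Put $X=w^TYw$ for a standard normal vector $w$, and let $G$ be the distribution function of $X$. The conditional probability of (13) is $G(s_i)$.

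The function $G$ is log-concave, again by Prékopa's theorem. Rescaling $w$ shows that $t^{-m/2}G(t)$ decreases, so $0\le G'(t)/G(t)\le m/(2t)$. We may thus differentiate under the expectation and obtain

$$\frac{\partial\ln h_j}{\partial s_i}=\mathbb E_Q\Big[\frac{G'(s_i)}{G(s_i)}\ \Big|\ A_{JJ}=B\Big]\le\frac m{2s}. \tag{15}$$

Relations (14) and (15), together with $h_j\le1$, show that $h_j$ is continuous and has a bounded gradient. Hence it is Lipschitz.

Suppose now that $\Omega$ occurs. Since $Y\preceq(R_0)_{TT}$, the number $\mu:=\operatorname{tr}\varphi(Y)$ satisfies $\mu\le2\sqrt k$ and $s_i-\mu\ge\gamma^2\sqrt k/8$. Let $Z=\mathbb E\,e^{-\theta X/2}$. Under the measure with density $e^{-\theta X/2}/Z$, the variable $X$ has mean $\mu$. With $s'=(s_i+\mu)/2$, Markov's inequality yields

$$G(s_i)\le e^{\theta s_i/2}Z,\qquad G(s')\ge\mathbb E\big[e^{-\theta X/2}1_{\{X\le s'\}}\big]\ge Z\,\frac{s_i-\mu}{s_i+\mu}.$$

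By concavity of $\ln G$,

$$\frac{G'(s_i)}{G(s_i)}\le\frac{\ln G(s_i)-\ln G(s')}{s_i-s'}\le\frac1{s_i-\mu}\Big(\theta s_i+2\ln\frac{s_i+\mu}{s_i-\mu}\Big)\le Ck^{-1/6}.$$

Inserting this into (15) for every $i$, we find

$$\|\nabla\ln h_j\|\le Ck^{-1/6}+\frac m{2s}\,Q(\Omega^c\mid A_{JJ}).$$

The fourth moment of the last term is at most $m^4(\mathbb E_Qs^{-8})^{1/2}Q(\Omega^c)^{1/2}$, which is negligible by lemma 2. □

## 4. The largest block

Two general lemmas are needed to pass from lemma 3 to the existence of a large block. The first adapts an argument of Bobkov and Götze [4] to concave functions.

**Lemma 4.** Let $P$, $Q$ and $f$ be as in section 2, with $f$ bounded and Lipschitz, and put $\mathcal I=\mathbb E_Q|\nabla\ln f|^2$. Then:

(1) $\ln\mathbb E_Qf^t\le2t^2\mathcal I$ for all $t\ge1$,

(2) $\mathbb E_P(f-1-\varepsilon)_+\le C_\varepsilon\mathcal I^2$ for all $\varepsilon>0$, where $C_\varepsilon$ depends only on $\varepsilon$.

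*Proof.* (1) Let $Q'$ be proportional to $f^tQ$, and take the coupling $(X',X)$ of (G2). By concavity,

$$t\ln f(X')\le t\ln f(X)+t^2|\nabla\ln f(X)|^2+\tfrac14|X'-X|^2.$$

Taking expectations and using (G3), we get

$$\ln\mathbb E_Qf^t=t\,\mathbb E\ln f(X')-\mathrm{KL}(Q'|Q)\le(t+t^2)\mathcal I.$$

(2) Put $\eta=\ln(1+\varepsilon)$. The left-hand side is at most $Q(f>1+\varepsilon)\le\exp(2t^2\mathcal I-t\eta)$. If $0<\mathcal I\le\eta/4$, the choice $t=\eta/(4\mathcal I)$ gives the bound $\exp(-\eta^2/(8\mathcal I))\le C_\varepsilon\mathcal I^2$. The other cases are trivial. □

The second lemma finds a matrix with a prescribed law inside a GOE matrix, apart from a few rows. It uses rejection sampling with truncated densities, as in [3]. By *row $i$* we mean the entries in positions $(i,1),\dots,(i,i)$. We regard $W$ as the corner of an infinite array.

**Lemma 5.** Let $P^*$ have a density with respect to $P_{n'}$. Let $f_i$ be the conditional density of row $i$ given the preceding rows, relative to its Gaussian law. For constants $K_i\in[1,K]$, let $e_i$ be the Gaussian integral of $(f_i-K_i)_+$, which is a function of the preceding rows. Then a matrix $A^*$ with law $P^*$, an index set $\Delta$ and an integer $L$ can be constructed jointly with $W$ such that:

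(1) deleting the rows and columns $\Delta$ from $A^*$ leaves a principal submatrix of $W$ with indices in $\{1,\dots,L\}$,

(2) $\mathbb E|\Delta|\le2\sum_i\mathbb E_{P^*}e_i$,

(3) $\Pr(L\ge\sum_iK_i+t)\le4K^2n'/t^2$ for $t>0$.

*Proof.* We generate the rows of $A^*$ in turn, with the help of auxiliary independent randomness. If $e_i>1/2$, draw row $i$ from $f_i$ and put $i$ into $\Delta$. If $e_i\le1/2$, then with probability $e_i$ draw it from $(f_i-K_i)_+/e_i$ and put $i$ into $\Delta$.

In the remaining case, examine the unused indices of $W$ in increasing order. Each gives a candidate row. Its diagonal entry, and its entries against previously accepted indices, are read from $W$. Its entries against $\Delta$ are auxiliary standard normal variables. None of these has been seen before, so the candidate is a Gaussian row independent of the past. Accept it with probability $\min(f_i,K_i)/K_i$, and otherwise discard the index for good.

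The accepted row has density $\min(f_i,K_i)/(1-e_i)$. Hence row $i$ has density $f_i$ overall, and (1) and (2) hold. The number of indices used for row $i$ has conditional mean at most $K_i$, and conditional second moment at most $4K^2$. Let $L$ be the total number used. Chebyshev's inequality for the associated martingale gives (3). □

These tools suffice for the main result.

**Theorem 1.** Let $M$ be given by (2). Then $(\nu-\rho n)/n^{2/3}$ converges in probability to $\tau=(24\rho H(\rho))^{1/3}$.

*Proof.* Fix $t>0$, and apply section 3 with $k=\lceil\rho n+tn^{2/3}\rceil$ and $z=2b$. Then $y=(1+o(1))tn^{2/3}/b$. By lemma 1, a given principal submatrix of $M$ of order $k$ is positive definite with probability

$$p=\exp\Big(-\Big(\frac{t^3}{24\rho}+o(1)\Big)n\Big).$$

If $t>\tau$, then $p\binom nk\to0$, and so $\nu<k$ whp.

Now let $t<\tau$. Choose $\varepsilon>0$ so small that $n'=\lfloor(1-3\varepsilon)n\rfloor$ satisfies $p\binom{n'}k\ge e^{\varepsilon n}$. Define $P^*$ by picking a $k$-subset $S$ of $\{1,\dots,n'\}$ uniformly and conditioning $P_{n'}$ on $\lambda_1(A_{SS})<z$. Its density with respect to $P_{n'}$ is

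$$\Lambda=\frac1{p\binom{n'}k}\sum_S1_{\{\lambda_1(A_{SS})<z\}}.$$

We first bound the relative entropy of $P^*$. Two submatrices whose index sets share $j$ elements are conditionally independent given their common part. Thus

$$\mathbb E_{P_{n'}}\Lambda^2=\sum_j\pi_j\,\mathbb E_{P_j}(h_j/p)^2,$$

where $\pi_j$ is the probability that two independent uniform $k$-subsets share $j$ elements.

Choose $\gamma_0>0$ so small that at most $e^{\varepsilon n}$ of the $k$-subsets meet a given one in more than $(1-\gamma_0)k$ elements. Since $\mathbb E_{P_j}(h_j/p)^2\le1/p$, the terms with $j>(1-\gamma_0)k$ add up to at most one. For $1\le j\le(1-\gamma_0)k$, we apply lemma 4(1) to $f=h_j/p$ with exponent one. By lemma 3,

$$\ln\mathbb E_{P_j}(h_j/p)^2\le2j\,\mathbb E_Q\|\nabla\ln h_j\|^2\le Ck^{2/3}.$$

Consequently, with a constant $C_2$ depending only on $\rho$, $t$ and $\varepsilon$,

$$\mathrm{KL}(P^*|P_{n'})\le\ln\mathbb E_{P_{n'}}\Lambda^2\le C_2n^{2/3}. \tag{16}$$

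Next, we apply lemma 5. Take a large constant $K$ and put $\gamma=\varepsilon/K$. Call row $i$ *early* if $i\le(1-\gamma)n'$, and *late* otherwise. Set $K_i=1+\varepsilon$ for early rows and $K_i=K$ for late rows. Then $\sum_iK_i\le(1-\varepsilon)n$, so $L\le n$ whp.

For the late rows, we use $(f-K)_+\le(f\ln f-f+1)/(\ln K-1)$. The chain rule for relative entropy and (16) give

$$\sum_{i\text{ late}}\mathbb E_{P^*}e_i\le\frac{C_2n^{2/3}}{\ln K-1}. \tag{17}$$

For the early rows, note that $f_i$ is the average of the conditional densities belonging to the individual sets $S$, weighted by the law of $S$ given the preceding rows. By convexity, it suffices to bound the sum for each fixed $S$ and then to average over $S$. Sets with more than $(1-\gamma/2)k$ early elements have total probability at most $e^{-cn}$, and they contribute $o(1)$.

Fix one of the other sets. If $i\notin S$, the conditional density is one and contributes nothing. If $i$ is the $j$th element of $S$, it is $h_j/h_{j-1}$, a bounded, Lipschitz and log-concave function of row $i$. Its quantity $\mathcal I$ is at most $4\,\mathbb E_Q[\|\nabla\ln h_j\|^2\mid\text{preceding rows}]$. By lemma 4(2) and lemma 3, each such row contributes $O(k^{-2/3})$. Therefore

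$$\sum_{i\text{ early}}\mathbb E_{P^*}e_i=O(n^{1/3}). \tag{18}$$

The matrix $A^*$ has a principal submatrix of order $k$ with largest eigenvalue below $2b$, and deleting indices preserves this bound. Hence $\nu\ge k-|\Delta|$ whenever $L\le n$. By (17), (18) and Markov's inequality, for every $\eta>0$,

$$\limsup_{n\to\infty}\Pr\big(\nu<k-\eta n^{2/3}\big)\le\frac{2C_2}{\eta(\ln K-1)}.$$

Since $C_2$ does not depend on $K$, the limit is zero. As $t<\tau$ and $\eta>0$ were arbitrary, the theorem follows. □

The theorem also describes the local minimizers of (1). Their free variables must index a positive semi-definite submatrix, and almost surely no principal minor of $M$ vanishes. So at most $\nu$ variables are free, whatever $q$, $l$ and $u$ are. Conversely, for $l<u$, one can choose $q$ as in the test problem generator of [12, section 6], with strict signs, so that a largest admissible set is the free set of a strict local minimizer. Thus (3) also gives the largest number of free variables at a local minimizer, taken over all linear terms.

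## 5. Analysis of algorithm DC

Let $k_1$ be the order of the largest positive definite leading submatrix of $M$. Algorithm DC accepts the indices $1,\dots,k_1$ and rejects $k_1+1$. We show that its later decisions are governed by a single small eigenvalue.

Suppose that the leading submatrix of order $k$ is positive definite, with eigenvalues $s_1\le\dots\le s_k$. For $i>k$, let $v_i$ be the vector $(M_{1i},\dots,M_{ki})$ written in a corresponding orthonormal eigenbasis. For $i,j>k$, put

$$g_i:=(v_i)_1,\qquad N_{ij}:=M_{ij}-\sum_{r\ge2}(v_i)_r(v_j)_r/s_r.$$

**Lemma 6.** Fix $\varepsilon\in(0,1/200)$. Then whp $|k_1-\rho n|\le n^{1/3+\varepsilon}$ and, for $k=k_1$,

$$n^{-4\varepsilon}\le bs_1\le7\varepsilon\ln n,\qquad \max_{i,j>k}|N_{ij}-b\delta_{ij}|\le n^{3/8}.$$

*Proof.* Let $\mathcal K$ be the set of integers $k$ with $|k-\rho n|\le n^{1/3+\varepsilon}$. We use (5), with exponent $\varepsilon/2$, for all leading submatrices of $W$ with order in $\mathcal K$. At the two ends of $\mathcal K$, it shows that $k_1\in\mathcal K$ whp.

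For $k\in\mathcal K$, write $\lambda_r=2b-s_r$, $z=2\sqrt k+n^{-1/6+2\varepsilon}$ and $\ell=n^{-1/6-\varepsilon}$. Then $2b\le z-\ell$. By (5) and (6), except with probability $k^{-10}$,

$$\lambda_2\le z-\ell,\qquad \sum_{r\ge3}\frac1{z-\lambda_r}=b+O(1/\ell). \tag{19}$$

Condition on values $\lambda_2,\dots,\lambda_k$ that satisfy (19). The density of $\lambda_1$ on $(\lambda_2,\infty)$ is proportional to $(\lambda-\lambda_2)\omega(\lambda)$, where $\omega(\lambda)=e^{-\lambda^2/4}\prod_{r\ge3}(\lambda-\lambda_r)$. By (19), $(\ln\omega)'\ge-C/\ell$ on $(\lambda_2,z]$. So $\omega$ loses at most a constant factor when its argument increases by at most $\ell$ within this interval. It follows that, conditionally,

$$\Pr(0<s_1\le x)\le Cx/\ell,\qquad \Pr(s_2-s_1\le x)\le C(x/\ell)^2. \tag{20}$$

Take a union bound over $\mathcal K$. Whp, every $k\in\mathcal K$ with $s_1>0$ satisfies $bs_1\ge n^{-4\varepsilon}$ and $s_2\ge n^{-1/3-2\varepsilon}$.

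For $r>n^{4\varepsilon}$, rigidity gives $s_r\asymp z-\lambda_r\asymp n^{-1/6}r^{2/3}$. For $2\le r\le n^{4\varepsilon}$, we use $s_r\ge s_2$. Comparison with (19) then yields

$$\sum_{r\ge2}s_r^{-1}=b+O(n^{1/3+6\varepsilon}),\qquad \sum_{r\ge2}s_r^{-2}=O(n^{2/3+8\varepsilon}).$$

Given the leading submatrix, the $v_i$ are independent standard normal vectors. Bernstein's inequality and a union bound over $k,i,j$ prove the assertion about $N$.

Finally, the rejection of $k_1+1$ means that $g_{k+1}^2\ge s_1N_{k+1,k+1}$ for $k=k_1$, so $bs_1\le\frac76g_{k+1}^2$. For fixed $k$, the variable $g_{k+1}$ is independent of $s_1$. By (20), the probability that $7\varepsilon\ln n<bs_1\le\frac76g_{k+1}^2$ for some $k\in\mathcal K$ is at most

$$Cn^{2\varepsilon}\,\mathbb E\big[g^21_{\{g^2>6\varepsilon\ln n\}}\big]+o(1)=o(1),$$

where $g$ is standard normal. □

**Theorem 2.** Let $F$ be the output of algorithm DC for the matrix (2). Then

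$$\frac{|F|-k_1}{\ln n}\to\frac1{1-\ln2}\quad\text{in probability}.$$

Moreover, for every $\eta>0$, whp $|k_1-\rho n|\le n^{1/3+\eta}$ and the spectral condition number of $M_{FF}$ is at least $n^{3-\eta}$.

*Proof.* Fix a small $\varepsilon$ and take $k=k_1$. Condition on the first $k_1+1$ rows and on the $N_{ij}$ with $i,j\ge k_1+2$, assuming the bounds of lemma 6. The $g_i$ with $i\ge k_1+2$ are still independent standard normal variables. The constants below do not depend on $\varepsilon$.

Let $S$ be the set of indices accepted so far beyond $k_1$, with $|S|\le10\ln n$. Then $N_{SS}=b(I+o(1))$, and the same holds if one index is added to $S$. Eliminating the eigendirections $2,\dots,k_1$ reduces the current block to

$$\begin{pmatrix}s_1&g_S^T\\ g_S&N_{SS}\end{pmatrix}.$$

This matrix is positive definite if and only if $\sigma:=s_1-g_S^TN_{SS}^{-1}g_S>0$. In particular, $\|g_S\|^2=O(\ln n)$. Adding an index $i$ lowers $\sigma$ by $(g_i-\mu_i)^2/\beta_i$, where, uniformly,

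$$\mu_i=N_{iS}N_{SS}^{-1}g_S=o(1),\qquad \beta_i=N_{ii}-N_{iS}N_{SS}^{-1}N_{Si}=b(1+o(1)).$$

Put $\xi=\sqrt{b\sigma}$ and $U=(g_i-\mu_i)/\sqrt{\beta_i\sigma}$. The index $i$ is accepted exactly when $|U|<1$, which has conditional probability $\asymp\min(\xi,1)$. In that case, $\xi$ is multiplied by $\sqrt{1-U^2}$. We prolong the process beyond $i=n$ by independent trials with $\mu_i=0$ and $\beta_i=b$. Let $\xi_r$ be the value after $r\le10\ln n$ acceptances.

Initially, $n^{-4\varepsilon}\le\xi_0^2\le7\varepsilon\ln n$. Each acceptance lowers $\xi^2$ by at least $\min(\xi^2,1)/4$ with conditional probability at least $c$. Hence, whp, $\xi\le\varepsilon$ after $O(\varepsilon\ln n)$ acceptances. Given acceptance, $U$ has density $O(\sqrt{\ln n})$, so whp no single step divides $\xi$ by more than $n^\varepsilon$. Thus $\xi\ge n^{-2\varepsilon}$ at the end of this initial phase.

Once $\xi\le\varepsilon$, the density of $U$ given acceptance is $\frac12+O(\varepsilon)$ on $(-1,1)$. The decrements of $\ln\xi$ then have bounded conditional variance and conditional mean

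$$-\frac12\int_0^1\ln(1-x^2)\,dx+O(\varepsilon)=1-\ln2+O(\varepsilon).$$

By the maximal inequality for martingales, whp

$$-\ln\xi_r=(1-\ln2)r+O(\varepsilon\ln n)\quad\text{for all }r\le10\ln n. \tag{21}$$

Comparison with geometric distributions shows that, whp, the waiting time after each acceptance lies within a factor $n^\varepsilon$ of $1/\min(\xi_r,1)$. By (21), the first $r$ acceptances therefore take $n^{O(\varepsilon)}e^{(1-\ln2)r}$ trials. Since $n-k_1-1\asymp n$ trials are available,

$$|F|-k_1=(1+O(\varepsilon))\frac{\ln n}{1-\ln2},$$

and the final value of $\xi$ is $n^{-1+O(\varepsilon)}$.

The number $1/\sigma$ is a diagonal entry of $M_{FF}^{-1}$ in an orthonormal basis. So the smallest eigenvalue of $M_{FF}$ is at most $\xi^2/b=n^{-5/2+O(\varepsilon)}$, while the largest is at least $M_{11}\ge b$ whp. Since $\varepsilon$ is arbitrary, all assertions follow. □

## 6. A barrier algorithm

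Algorithm DC stalls because it accepts rows that make the block almost singular. We now change the pivot test so that the trace of an inverse stays bounded. This is the barrier potential of Batson, Spielman and Srivastava [2], which is applied to principal submatrices in [17]. The gain over $\rho n$ comes from moving the barrier slightly more slowly on the eigenspace of the smallest eigenvalues.

**Barrier Cholesky algorithm (BC)**

*Data:* Choose $c_0>0$. Let $m=\lfloor n^{4/5}\rfloor$, $r=\lfloor n^{2/5}\rfloor$ and $k_2=\lceil\rho n+c_0n^{3/5}\rceil-m$.

*Initialization:* Set $F=\{1,\dots,k_2\}$ and $t=m$. Let $\Pi$ be the orthogonal projector onto the eigenspace of the $r$ smallest eigenvalues of $M_{FF}$. Put $\Sigma=I-\Pi/\sqrt r$, where $\Pi$ is padded with zeros as $F$ grows.

*Iteration:* For $i=k_2+1,\dots,n$:

*Step 1.* Let $R=(M_{FF}-(t-1)\Sigma/b)^{-1}$, $v=M_{Fi}$ and $\pi=M_{ii}-(t-1)/b-v^TRv$.

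*Step 2.* If

$$\pi\ge b\,\frac{1+v^TR^2v}{1+\operatorname{tr}(\Sigma R^2)}, \tag{22}$$

then add $i$ to $F$ and set $t=t-1$. If $t=0$, then stop.

Apart from one eigendecomposition, the algorithm needs $O(n^4)$ arithmetic operations. Its analysis rests on the condition

$$B:=M_{FF}-t\Sigma/b\succ0,\qquad \operatorname{tr}B^{-1}\le b-t/b. \tag{23}$$

**Lemma 7.** If (23) holds before an iteration, then it holds afterwards. Moreover, given the past, the index $i$ is then accepted with probability at least an absolute constant $c>0$.

*Proof.* We have $R=(B+\Sigma/b)^{-1}$. Convexity of the trace of the inverse gives

$$\operatorname{tr}R+\operatorname{tr}(\Sigma R^2)/b\le\operatorname{tr}B^{-1}. \tag{24}$$

A rejection changes nothing. If $i$ is accepted, the new matrix $B$ arises by bordering $R^{-1}$, and its last pivot is $\pi>0$. By (22) and (24), the trace of its inverse is

$$\operatorname{tr}R+\frac{1+v^TR^2v}\pi\le\operatorname{tr}B^{-1}+\frac1b\le b-\frac{t-1}b.$$

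Given the past, $v$ and $M_{ii}$ are independent, with laws $N(0,I)$ and $N(2b,2)$. Suppose for a moment that $v$ has the law $N(0,\Sigma)$ instead. Then the difference of the two sides of (22) has mean $b-(t-1)/b-\operatorname{tr}(\Sigma R)$, which is positive by (23), (24) and $\Sigma\preceq I$.

This difference is a quadratic polynomial in Gaussian variables. By hypercontractivity, its fourth central moment is at most $81$ times its squared variance. Hence it is at least its mean with a probability bounded below by an absolute constant.

The density of $N(0,\Sigma)$ with respect to $N(0,I)$ has second moment $(1-1/r)^{-r/2}\le2$. The Cauchy–Schwarz inequality therefore transfers the lower bound to the true law of $v$. □

**Theorem 3.** For every $\rho\in(0,1)$, there is $c_0>0$ such that, whp, algorithm BC applied to the matrix (2) in exact arithmetic returns a set $F$ with $M_{FF}$ positive definite and $|F|\ge\rho n+c_0n^{3/5}$.

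*Proof.* Suppose that (23) holds initially. By lemma 7, whp $m$ indices are accepted within $O(m)=o(n)$ iterations. For $t=0$, condition (23) says that $M_{FF}\succ0$, and then $|F|=k_2+m$. So it remains to verify (23) at the start.

Initially, $B=zI-W_{FF}+\frac m{b\sqrt r}\Pi$ with $z=2b-m/b$. We have

$$\frac{z^2}4-k_2=\frac{m^2}{4b^2}-c_0n^{3/5}+O(1).$$

For $c_0\le1/(8\rho)$, this is $\asymp n^{3/5}$, so $z-2\sqrt{k_2}\asymp n^{1/10}$. Here and below, the constants do not depend on $c_0$. By (5) and (6), whp $zI-W_{FF}\succ0$ and

$$\operatorname{tr}(zI-W_{FF})^{-1}\le b-m/b+Cc_0n^{3/10}+1.$$

Again by (5), the $r$ smallest eigenvalues of $zI-W_{FF}$ are all $\asymp n^{1/10}$. The term with $\Pi$ increases each of them by $m/(b\sqrt r)\asymp n^{1/10}$. It thus lowers the trace of the inverse by at least $crn^{-1/10}\asymp n^{3/10}$. For sufficiently small $c_0$, condition (23) follows. □

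All three theorems are asymptotic statements about the dense Gaussian model (2). We have made no numerical experiments, and we make no claim about sparse matrices such as those tested in [12]. It remains open whether a polynomial algorithm can attain an excess of order $n^{2/3}$.
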